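# CONSISTENCY OF ORTHOGONAL SERIES IDENTIFICATION FROM ONE PYTHAGOREAN IDENTITY

Claude

*Autonomous unpublished manuscript*

Greblicki's theorem on the mean integrated square convergence of an orthogonal series model is proved by one application of the Pythagorean theorem to a finite sum. The assumptions are his: independent observations, a square integrable output, a known input density bounded away from zero, a jointly bounded complete orthonormal system, and a number of terms tending to infinity more slowly than the sample size. The error bound obtained is classical. The simplification is modest and lies in merging the two calculations of the usual proof into one.

## 1. Introduction

Orthogonal series estimates go back to the work of Čencov [3] on probability densities, see also Schwartz [6]. Greblicki [4] applied them to memoryless systems. His proof, like the shortest later version known to us (Birgé [1, Section 3.1.1], for densities), has two stages. The variance of each estimated coefficient is found first, and Parseval's formula is then applied to the error. In this note the error is instead written as a finite sum of mutually orthogonal terms, and their squared lengths are added. This gives Theorem 1 of [4] in full, and the other two theorems of that paper follow by substitution.

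## 2. Statement of the problem

Let $X$, with values in $\mathfrak X\subset\mathbb R^k$, be the input of a memoryless system, and let $Y$ be its real output. The input has a known density $f$ with respect to a $\sigma$-finite measure $\mu$. We write $dx$ for $\mu(dx)$ and integrate over $\mathfrak X$. When $EY^2<\infty$, the quality index $R(\Phi)=E(Y-\Phi(X))^2$ is smallest at the regression
$$\Phi_0(x)=E(Y\mid X=x).$$
This function is to be recovered from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

Fix a complete orthonormal system $\varphi_0,\varphi_1,\dots$ in $L_2=L_2(\mathfrak X,\mu)$. Thus every element of $L_2$ is the $L_2$-limit of the partial sums of its expansion. Expansions will be cut off at a nonnegative integer $N=N(n)$. The conditions used in [4] are
$$EY^2<\infty, \tag{1}$$
$$f(x)\ge\alpha>0\quad\text{for all }x, \tag{2}$$
$$|\varphi_i(x)|\le c\quad\text{for all }i\text{ and }x, \tag{3}$$
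$$N(n)\to\infty,\qquad N(n)/n\to0. \tag{4}$$
The further assumption $\Phi_0\in L_2$ made there follows from (1) and (2), because $\alpha\int\Phi_0^2\,dx\le E\Phi_0^2(X)\le EY^2$.

## 3. Identification procedures

The first model of [4] is
$$\hat\Phi_n(x)=\frac1n\sum_{i=0}^{N}\sum_{j=1}^n Z_{ij}\,\varphi_i(x),\qquad Z_{ij}=\frac{Y_j\,\varphi_i(X_j)}{f(X_j)}.$$

**Theorem 1** (Greblicki). *Under (1)–(4),*
$$\lim_{n\to\infty}E\int(\hat\Phi_n-\Phi_0)^2\,dx=0.$$

*Proof.* Each $Z_{ij}$ has second moment at most $d=c^2\alpha^{-2}EY^2$ and, by conditioning on $X_j$, mean $a_i=\int\Phi_0\varphi_i\,dx$. With $r_N=\sum_{i=0}^Na_i\varphi_i-\Phi_0$, the error is
$$\hat\Phi_n-\Phi_0=r_N+\sum_{i=0}^N\sum_{j=1}^n\frac{Z_{ij}-a_i}{n}\,\varphi_i. \tag{5}$$
The terms on the right are mutually orthogonal for the inner product $E\int UV\,dx$. Those with different $i$ are so by orthogonality of the $\varphi_i$, and those with different $j$ by independence and centring. The nonrandom $r_N$ is orthogonal to every centred term. By the Pythagorean theorem,
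$$E\int(\hat\Phi_n-\Phi_0)^2\,dx=\int r_N^2\,dx+\sum_{i=0}^N\sum_{j=1}^n\frac{\operatorname{Var}Z_{ij}}{n^2}\le\int r_N^2\,dx+\frac{d(N+1)}{n}, \tag{6}$$
which tends to zero by completeness and (4). ∎

The proof uses only three facts: the target lies in $L_2$, its $i$th coefficient is $EZ_{ij}$, and the $Z_{ij}$ are independent for different $j$ with second moments at most some constant $d$. It therefore also covers the remaining models of [4]. The second model is
$$\hat\Phi_n'(x)=\frac{f^{-1/2}(x)}{n}\sum_{i=0}^N\sum_{j=1}^nZ'_{ij}\,\varphi_i(x),\qquad Z'_{ij}=Y_j\,\varphi_i(X_j)f^{-1/2}(X_j).$$

**Theorem 2** (Greblicki). *Under (1)–(4),*
$$\lim_{n\to\infty}E\int(\hat\Phi_n'-\Phi_0)^2f\,dx=0.$$

*Proof.* The function $\Phi_0f^{1/2}$ is in $L_2$ by (1), and its $i$th coefficient is $EZ'_{ij}$. Hence (5) and (6) hold for $\hat\Phi_n'f^{1/2}-\Phi_0f^{1/2}$, with $Z'_{ij}$ in place of $Z_{ij}$ and $d=c^2\alpha^{-1}EY^2$. ∎

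Since $Y-\Phi_0(X)$ is orthogonal to every square integrable function of $X$, we have $R(\hat\Phi_n')-R(\Phi_0)=\int(\hat\Phi_n'-\Phi_0)^2f\,dx$ for each fixed sample. Taking expectations gives

**Corollary.** *Under (1)–(4), $ER(\hat\Phi_n')\to R(\Phi_0)$.*

The third model does not need (2). It is
$$\hat\Phi_n''(x)=\frac{1}{nf(x)}\sum_{i=0}^N\sum_{j=1}^nZ''_{ij}\,\varphi_i(x),\qquad Z''_{ij}=Y_j\,\varphi_i(X_j),$$
where $f(x)>0$, and we set it equal to zero elsewhere.

**Theorem 3** (Greblicki). *Under (1), (3) and (4), and provided $\Phi_0f\in L_2$,*
$$\lim_{n\to\infty}E\int(\hat\Phi_n''-\Phi_0)^2f^2\,dx=0.$$

*Proof.* Put $G_n=n^{-1}\sum_{i,j}Z''_{ij}\varphi_i$. The $i$th coefficient of $\Phi_0f$ is $EZ''_{ij}$, so (5) and (6) hold for $G_n-\Phi_0f$, with $Z''_{ij}$ in place of $Z_{ij}$ and $d=c^2EY^2$. The integrand in the theorem equals $(G_n-\Phi_0f)^2$ where $f>0$ and vanishes elsewhere. ∎

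## 4. Examples

The bound (6) can be attained. Let $\mu$ be Lebesgue measure on $\mathfrak X=[0,1]$, let $f=1$, and take the Walsh system, whose functions have values $\pm1$. Let $Y$ be independent of $X$, with mean zero and variance $\sigma^2>0$. Then $c=\alpha=1$, $r_N=0$ and $\operatorname{Var}Z_{ij}=d=\sigma^2$, so
$$E\int(\hat\Phi_n-\Phi_0)^2\,dx=\sigma^2(N+1)/n.$$
The requirement $N(n)/n\to0$ therefore cannot be relaxed.

The equality in (6) needs only finite variances, and it shows that (2) cannot be omitted from Theorem 2. Let $\mu$ be Lebesgue measure on $\mathfrak X=\mathbb R$, let $X$ be standard normal, and let $Y=X+z$, where $z$ is an independent standard normal noise. Take the Hermite functions, which are complete, orthonormal and jointly bounded, and satisfy
$$x\varphi_i=\sqrt{(i+1)/2}\;\varphi_{i+1}+\sqrt{i/2}\;\varphi_{i-1}\qquad(\varphi_{-1}=0),$$
see [5]. Then
$$E(Z'_{ij})^2=\int(x^2+1)\varphi_i^2\,dx=i+\tfrac32,$$
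while Bessel's inequality gives $\sum_i(EZ'_{ij})^2\le\int x^2f\,dx=1$. Consequently,
$$E\int(\hat\Phi_n'-\Phi_0)^2f\,dx\ge\frac1n\left(\sum_{i=0}^N\left(i+\tfrac32\right)-1\right)\ge\frac{N^2}{2n}.$$
For $N=\lfloor n^{2/3}\rfloor$ this tends to infinity, although (1), (3) and (4) hold. The example on the real line in Section 4 of [4] invokes Theorem 2. For Lebesgue measure it should use the model and conclusion of Theorem 3 instead.

## 5. Final remarks

The usual proof expands a square twice: over the observations, to find the variance of a sample mean, and over the whole orthonormal system, to apply Parseval's formula to the random error. The proof above expands one finite square. It computes no variance of an estimated coefficient and does not use the orthogonality of $r_N$ to $\varphi_0,\dots,\varphi_N$. Completeness enters only through $\int r_N^2\,dx\to0$. Condition (4) can be read directly from (5), whose random part consists of $n(N+1)$ perpendicular vectors, each of length at most $\sqrt d/n$.

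This economy is all that is claimed. The equality in (6) is the classical decomposition of risk into squared bias and variance, see [3] and formula (1.9) of [2]. Viewing the addition of variances as a Pythagorean theorem is also standard. We know of no printed proof of Greblicki's theorem arranged as in (5), but the arrangement may be folklore. It has one step fewer than the known proof and rests on no new principle. For a reader who takes the variance of a mean and Parseval's formula for granted, the two proofs are of about the same length.
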